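# A Direct Proof of Amenta's Theorem on Parameterized Helly Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take finitely many growing sets that have Helly number $k$ at every moment. Suppose that each subfamily that ever intersects has a first moment of intersection, at which it meets in a single point. Amenta proved that this first moment is the objective function of a Generalized Linear Programming, or GLP, problem of combinatorial dimension at most $k$. We give a shorter proof. Rewritten in terms of the objective function, the Helly hypothesis says that the value of a family is the largest value of a subfamily of size at most $k$. Monotonicity and the dimension bound are both read off from this formula, which is classical in the convex case. The same rewriting turns the uniqueness hypothesis into locality.

## 1 Introduction

Several linear programming algorithms, among them those of Clarkson [C95] and of Matoušek, Sharir and Welzl [MSW96], need only two axioms about the objective function and a bound on the number of constraints that determine an optimum. The axioms are due to Sharir and Welzl [SW92], and problems that obey them are called GLP, or LP-type, problems. In geometry, the bound usually comes from a relative of the following theorem.

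**Helly's Theorem** *Finitely many convex sets in $E^d$ share a point whenever any $d+1$ or fewer of them do.*

The Main Theorem of Amenta [A94, Theorem 5.1] makes this into a general method. If the constraints grow with a parameter, obey a Helly-type theorem at each value of the parameter, and have optima that are attained and unique, then they form a GLP problem whose dimension is at most the Helly number.

The arguments we know for this bound start from a particular family and look for an obstruction below its optimum. Amenta takes a basis, deletes each of its constraints in turn, and passes to the highest of the resulting values. There she extracts a small non-intersecting subfamily, and shows by contradiction that it is the whole basis. Amenta, Bern and Eppstein [ABE99, Lemma 2], working with convex sets, extract such a subfamily at every value below the optimum, and then argue that a single one serves for all these values. A third argument goes back to Hoffman [H79] and appears in the survey [DGMM19]. It adds the set of strictly better points as an extra constraint, and assumes a Helly-type theorem for the enlarged family.

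In this paper we replace that search by a substitution. The ingredients are old. For minimax problems with convex functions, our formula (2) is classical; see Levin [L69] and Drezner [D82]. A small subfamily with the highest optimum is also the key to Lovász's proof of the colorful Helly theorem [B82]. Our locality step uses the same idea as [A94] and [ABE99]. What we contribute is the arrangement, in which one equivalence converts each hypothesis of the general theorem into the corresponding conclusion. Amenta's proof was already short, and the saving is correspondingly modest.

## 2 Definitions and Background

Let $H$ be a family of *constraints*. As is standard for GLP problems (see [GMRS08]), $H$ is finite; infinite families are discussed in Section 6. Let $\Lambda$ be a totally ordered set with a largest element $\Omega$, and let $w : 2^H \to \Lambda$. We write $G+h$ and $G-h$ for adding and deleting a constraint. The pair $(H,w)$ is a *GLP problem* if the following hold whenever $F \subseteq G \subseteq H$ and $h \in H$.

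1. Monotonicity: $w(F) \le w(G)$.

2. Locality: if $w(F) = w(G) = \lambda$, then $w(F+h) > \lambda$ exactly when $w(G+h) > \lambda$.

A subfamily is *feasible* if its value is less than $\Omega$. It is a *basis* if deleting any one of its members lowers its value. The *combinatorial dimension* is the largest size of a feasible basis. As in the proof in [A94], "dimension $k$" in the Main Theorem means that $k$ is an upper bound.

## 3 Statement of Results

In Section 4 we prove the Main Theorem from the definitions, for an arbitrary ground set and an arbitrary totally ordered $\Lambda$, with infeasible subfamilies allowed. The proof rests on one observation: a subfamily has value at most $\lambda$ exactly when it intersects at $\lambda$. Substituting this into the Helly hypothesis gives

$$w(G) = \max\{\, w(A) \mid A \subseteq G,\ |A| \le k \,\}.$$

Compared with the arguments described above, we construct no value below the optimum, extract no non-intersecting subfamily, and use no contradiction. Monotonicity needs no argument of its own.

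The remaining two results are not needed for the proof. In Section 5 we reverse the substitution. For a finite system whose minima are attained, the least Helly number is exactly the largest size of a basis, counting infeasible ones. In Section 6 we show that the conclusions persist for infinite families, except that infinite bases can occur if the Helly property is assumed only for finite subfamilies.

## 4 GLP Problems from Helly Systems

Call the elements of $\Lambda$ other than $\Omega$ *levels*. A *nested family* $h$ assigns a set $h_\lambda$ to each level $\lambda$, with $h_\alpha \subseteq h_\beta$ for $\alpha < \beta$.

Fix a nested family of ground sets $X_\lambda$, and let each constraint $h \in H$ be a nested family with $h_\lambda \subseteq X_\lambda$. In [A94] all the $X_\lambda$ are one set $X$. Letting them vary affects only the empty subfamily; see Application 4.1. For $G \subseteq H$ put

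$$G(\lambda) = \{\, x \in X_\lambda \mid x \in h_\lambda \text{ for all } h \in G \,\}.$$

**Definition 4.1** *The constraints form a* parameterized Helly system *with* Helly number $k$ *if, for every $G \subseteq H$ and every level $\lambda$,*

$$G(\lambda) \neq \emptyset \iff A(\lambda) \neq \emptyset \text{ for all } A \subseteq G \text{ with } |A| \le k. \tag{H}$$

**Definition 4.2** *The* natural objective function *assigns to $G$ the least level $w(G)$ at which $G(\lambda)$ is nonempty, or $\Omega$ if $G(\lambda)$ is empty at every level. It is* well defined *if one of these alternatives holds for each $G$.*

**Definition 4.3** *The* Unique Minimum Condition *holds if $G(w(G))$ is a single point for every feasible $G$.*

**Theorem 4.1 (Main Theorem, Amenta)** *Let $H$ be a finite parameterized Helly system with Helly number $k$, whose natural objective function $w$ is well defined and satisfies the Unique Minimum Condition. Then $(H,w)$ is a GLP problem in which every basis, feasible or not, has at most $k$ members.*

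**Proof:** Let $X_\Omega$ and all the $h_\Omega$ consist of one common dummy point, so that (H) and uniqueness hold at $\Omega$ too. Because the sets are nested below $\Omega$, for all $G \subseteq H$ and $\lambda \in \Lambda$ we have

$$w(G) \le \lambda \iff G(\lambda) \neq \emptyset. \tag{1}$$

Substitute (1) into both sides of (H). The result says that $w(G) \le \lambda$ exactly when $w(A) \le \lambda$ for all $A \subseteq G$ with $|A| \le k$. As $\lambda$ is arbitrary,

$$w(G) = \max\{\, w(A) \mid A \subseteq G,\ |A| \le k \,\}. \tag{2}$$

The right side can only grow with $G$, which is Monotonicity. It is unchanged when we delete a constraint outside a maximizing $A$, so a basis has at most $k$ members.

If $F \subseteq G$ and $w(F) = w(G) = \lambda$, then $G(\lambda) \subseteq F(\lambda)$ are one-point sets, hence equal. Intersecting both with $h_\lambda$ gives $(F+h)(\lambda) = (G+h)(\lambda)$, and (1) turns this into Locality.
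□

**Application 4.1** *The empty subfamily, and smallest enclosing balls.*

With a fixed nonempty ground set $X$, the empty subfamily has all of $X$ as its intersection. One therefore wants to require attained, unique minima only of nonempty subfamilies, and to set $w(\emptyset) = -\infty$. For $k \ge 1$, Theorem 4.1 includes this version. Add a lowest level $-\infty$, at which the ground set is one point of $X$ and every constraint is empty. Only the empty subfamily intersects there, so (H) holds at the new level. The empty subfamily acquires a unique minimum, and no other value changes.

For a familiar instance, take finitely many points $h \in E^d$, and for $\lambda \ge 0$ let $h_\lambda$ be the closed ball of radius $\lambda$ about $h$. Helly's Theorem gives (H) with $k = d+1$. For nonempty $G$, compactness shows that $w(G)$ exists, and it is the radius of the smallest ball enclosing $G$. The center is unique, because the midpoint of two distinct centers would be at distance less than $w(G)$ from every point of $G$. So this is a GLP problem of dimension at most $d+1$.

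## 5 Helly Numbers from Bases

The passage from (H) to (2) is reversible, and it does not use uniqueness. This identifies the exact bound. The second half of the proof below is the argument of [A94, Theorem 3.1].

**Theorem 5.1** *If a finite parameterized Helly system has a well defined natural objective function, then its least Helly number equals the largest size of a basis, feasible or not.*

**Proof:** Let $k$ be the least Helly number and $b$ the largest size of a basis. Formula (2) gives Monotonicity and $b \le k$.

Conversely, delete constraints from any $G$ for as long as this is possible without lowering the value. What remains is a basis with value $w(G)$. Together with Monotonicity, this gives (2) with $b$ in place of $k$. By (1), so does (H) hold with $b$ in place of $k$, and hence $k \le b$.
□

## 6 Infinite Families of Constraints

The proof in [A94] takes a maximum over the members of a basis, and so treats bases as finite. For completeness, we record what holds without any finiteness assumption.

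**Theorem 6.1** *Let $H$ be possibly infinite. Assume (H) for all finite $G$, and assume that $w$ is well defined and satisfies the Unique Minimum Condition on all subfamilies. Then Monotonicity and Locality hold, and every finite basis has at most $k$ members. If (H) holds for infinite $G$ as well, then every basis has at most $k$ members.*

**Proof:** Neither (1) nor the proof of Locality used finiteness. Monotonicity follows from (1), since $G(\lambda) \subseteq F(\lambda)$ for $F \subseteq G$. Formula (2) holds for finite $G$, and bounds the finite bases as before.

Now assume (H) for all $G$, and let $B$ contain distinct constraints $h^0, \dots, h^k$. Every $A \subseteq B$ with $|A| \le k$ lies in some $B - h^i$. By Monotonicity, (H) and (1), we get $w(B) \le \max_i w(B - h^i)$. So $B$ is not a basis.
□

The extra assumption in the last sentence of the theorem cannot be dropped. Let $N$ be the set of positive integers, and consider the well-ordered list of sets

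$$\{1\} < \{1,2\} < \{1,2,3\} < \cdots < N \setminus \{1\} < N \setminus \{2\} < \cdots < N.$$

Use these sets both as levels and as points. Put $X_\lambda = \{S \mid S \le \lambda\}$, and for $i \in N$ put $h^i_\lambda = \{S \le \lambda \mid i \in S\}$. Identify a subfamily $G$ with its set of indices. Then $w(G)$ is the first listed set containing $G$, and this set is the only point of $G(w(G))$.

At level $\{1,\dots,n\}$, a subfamily intersects exactly when each of its indices is at most $n$. At the levels that are infinite sets, every finite subfamily intersects. So (H) holds for finite $G$ with $k=1$. Yet $w(N \setminus \{i\}) < w(N)$ for every $i$, so $N$ is an infinite basis.

## 7 Concluding Remarks

The proof separates the roles of the hypotheses. Nesting and attained minima give (1). Given (1), the Helly hypothesis is equivalent to (2), and uniqueness is needed only for Locality. The real work in an application therefore lies in verifying the hypotheses. We do not address Amenta's question of which Helly systems admit an objective function that makes them fixed dimensional GLP problems.
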